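# When Random Spanning Trees Can Be Generated Without Erasing

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Wilson's algorithm [24] generates a random spanning tree without ever learning the edge weights. It needs only a supply of random edges, but it erases every cycle that they close. On an $n$-cycle with equal weights it draws about $n^2/3$ edges in order to keep $n-1$. On a weighted 4-cycle the expected number erased can be arbitrarily large. Kruskal's rule, which draws only among edges that would not close a cycle, erases nothing but gets the probabilities wrong. On a triangle with weights in the ratio $1:1:2$ it omits the heavy edge with probability $1/6$ instead of $1/5$.

This paper asks how much erasure an exact algorithm really needs. We take the graph to be known and undirected, the weights to be unknown, and the edges to be probed one at a time. In this setting we find the following:

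- On series-parallel graphs nothing needs to be erased. A short algorithm keeps every edge that it draws, and probes each edge as few times on average as any exact algorithm can.
- On every other graph, every exact algorithm must sometimes erase.
- On every graph, $O(n\log^2 n)$ erasures suffice on average, whatever the weights. This bound counts edges and not computation.

Let $G$ be a connected simple graph on $n$ vertices. Each edge $e$ carries a coin that shows heads with unknown probability $w_e\in(0,1)$, and a head means that a copy of $e$ has been drawn. For a set of edges $F$ put $w(F)=\prod_{e\in F}w_e$. Let $Z(w)$ be the total weight of the spanning trees, and let $\Upsilon_w(T)=w(T)/Z(w)$.

A *sampler* for $G$ flips the coins adaptively, using random real numbers of its own if it likes. For every $w$ it must halt almost surely and return a tree with distribution $\Upsilon_w$, all of whose edges have shown heads. The last condition is automatic except for bridges. Indeed, a run that returned a non-bridge $e$ without seeing it would keep a positive probability as $w_e\to0$, while $\Upsilon_w(e\in T)\to0$.

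The number of *erasures* is the number of heads minus $(n-1)$. A sampler is *erasure-free* if this number is almost surely zero. Wilson's algorithm is a sampler: to get a random successor of $u$, flip the coins of uniformly chosen edges at $u$ until one shows heads. Each step of the walk then costs one head.

Let $R_e$ be the effective resistance between the ends of $e$ when the conductances are $w$. By Wald's identity and Kirchhoff's formula, every sampler satisfies
$$w_e\,E[\text{flips of }e]=E[\text{heads of }e]\ \ge\ \Upsilon_w(e\in T)=w_eR_e .$$
So coin $e$ is flipped at least $R_e$ times on average, with equality for all $e$ precisely when the sampler is erasure-free.

A graph is *series-parallel* if it has no $K_4$ minor. Each block of such a graph is a two-terminal network built from single edges by series and parallel connections [6]. Our algorithm gives each network in this construction a *timer*. A timer has a *level*, initially 0, and accepts two commands. `Advance` raises the level continuously, until a requested level is reached or the timer *rings*. `Stop`, given to a timer that has not rung, tells it to finish up. A timer that rings will have drawn a spanning tree of its network. A timer that is stopped will have drawn a spanning forest with two components, one containing each terminal.

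```
Edge(e)
    Advance: flip coin e at the points of a rate-1 Poisson process
             of levels; ring at the first head
    Stop:    do nothing

Parallel(H1, H2)
    Advance: keep both timers at our own level;
             when one rings, Stop the other and ring
    Stop:    Stop both timers

Series(H1, H2)
    draw independent standard normals ξ0, ξ1, ξ2
    the sides are a0 = x1+x2, a1 = x0+x2, a2 = x0+x1
    our level is a0², and timers H1, H2 are kept at levels a1², a2²
    side 1 or 2 freezes when its timer rings
    to grow: if no side is frozen, (x0,x1,x2) = s(ξ0²,ξ1²,ξ2²)
                with s rising from 0
             if side i is frozen, only xi rises
    Advance: grow; if sides 1 and 2 are both frozen, ring
    Stop:    freeze side 0; grow until two sides are frozen;
             Stop the timer that has not rung

TreeWithoutErasing(G)
    for each block of G, Advance its timer until it rings
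    return the edges that showed heads
```

Figure 1: Erasure-free algorithm for series-parallel graphs.

The interesting case is `Series` (see Figure 1). Picture three mutually tangent discs of radii $x_0,x_1,x_2$. Their centers form a triangle whose squared sides are the three levels. Each disc inflates until a side through its center freezes.

**Theorem 1** *If $G$ is series-parallel, then* `TreeWithoutErasing` *is an erasure-free sampler for $G$. It flips coin $e$ an average of $R_e$ times.*

All three theorems are proved in §3.

Theorem 1 also applies to one family of unknown Markov chains. Suppose that a chain on $\mathbb Z_n$, $n\ge3$, is known to move from $i$ either to $i+1$ or to $i$, with unknown probabilities $w_i$ and $1-w_i$. A simulated transition is then a coin flip. The edge missing from a random spanning tree of the cycle is $(i,i+1)$ with probability proportional to $1/w_i$, which is the stationary distribution $\pi$. So we obtain an exact stationary sample in an average of
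$$\sum_eR_e=\Big(1-\sum_i\pi_i^2\Big)\sum_i\frac1{w_i}=2\tau$$
transitions, where $\tau$ is the mean hitting time. The guarantee in [24], which covers all chains, is $21\tau$.

One might hope to replace the growing triangle by a growing copy of any graph. This cannot be done, nor can erasure be avoided in any other way.

**Theorem 2** *If $G$ has a $K_4$ minor, then $G$ has no erasure-free sampler. Moreover, for each $w$ there is a $c(G,w)>0$ such that every sampler makes at least $c(G,w)$ erasures on average. There are graphs on which, with all weights $1/2$, every sampler makes $\Omega(n)$ erasures on average.*

The linear lower bound is close to the truth.

**Theorem 3** *Every connected graph on $n$ vertices has a sampler that makes $O(n\log^2n)$ erasures on average, for every $w$. The implied constant is absolute.*

The sampler of Theorem 3 may spend exponential time computing between flips.

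## 2. Relation to Previous Work

We have not found the erasure question in the literature. It touches three subjects, which we review in turn.

### 2.1. Random tree generation

The algorithms of Aldous [1] and Broder [4] draw edges until a random walk covers the graph. Wilson's algorithm [24, 18] with root $r$ draws $\tau+E_\pi T_r$ edges on average, where $E_\pi T_r$ is the expected time to hit $r$ from stationarity. This is $2\tau$ for a stationary root. No function of $n$ bounds these quantities on weighted graphs. On the other hand, these algorithms need only a random-successor oracle, which is weaker than our coins, and Wilson's also handles directed graphs.

There are much faster algorithms when the weights are known, such as those of Schild [19] and of Anari, Liu, Oveis Gharan, Vinzant, and Vuong [2]. The latter authors show that the *down-up walk*, which deletes a random edge of the tree and reconnects the two pieces, mixes in $O(n\log n)$ steps. A step of this walk can be run from coins with one head. This gives an approximate algorithm, which we use as a subroutine. Göbel, Liu, Manurangsi, and Pappik [9] turn rapid mixing into exact sampling, but their correction step computes transition probabilities, and here those are unknown.

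| Algorithm | Graphs | Output | Expected erasures |
|---|---|---|---|
| Kruskal's rule | any | biased | $0$ |
| Aldous [1] / Broder [4] | any | exact | cover time $-\,(n-1)$ |
| Wilson [24] | any | exact | $\tau+E_\pi T_r-(n-1)$ |
| Down-up walk [2] | any | $\varepsilon$ bias | $O(n\log(n/\varepsilon))$ |
| This paper | series-parallel | exact | $0$ |
| This paper | any | exact | $O(n\log^2n)$ |

Table 1: Generating spanning trees of an undirected graph from unknown edge coins.

The basic move in the proof of Theorem 3 is a form of intermediate sampling, which Dereziński [5] and Anari, Liu, and Vuong [3] use with known weights. Exactness comes from coupling from the past [17], with the minorization device of Murdoch and Green [14].

### 2.2. Bernoulli factories

A sampler is a Bernoulli factory in the sense of Keane and O'Brien [10], with many coins and many outcomes. Choosing one of several parallel edges is the Bernoulli race of Dughmi, Hartline, Kleinberg, and Niazadeh [7]. Morina, Łatuszyński, Nayar, and Wendland [13] construct factories for general rational functions. Niazadeh, Paes Leme, and Schneider [15], and recently Paes Leme and Niazadeh [16], sample combinatorial objects from coins. In their problem the biases are the desired marginals, whereas in ours they are weights.

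### 2.3. Positive Taylor coefficients

An erasure-free sampler that returns $T$ has seen one head on each edge of $T$ and no others. So the probability that it returns $T$ after seeing $k_e$ tails on each edge $e$ has the form $a_T(k)\,w(T)\prod_e(1-w_e)^{k_e}$, where $a_T(k)\ge0$ does not depend on $w$. Summing over $k$ gives
$$\sum_k a_T(k)\prod_e y_e^{k_e}=\frac1{Z(1-y)},\qquad y\in(0,1)^E. \tag{1}$$
Hence the Taylor coefficients of the right side must be nonnegative.

For the triangle, this nonnegativity is the problem of Friedrichs and Lewy. Szegő [22] solved it, for all cycles, using Bessel functions. Theorem 1 exhibits these coefficients as probabilities of runs of an algorithm.

Scott and Sokal [20] proved nonnegativity for every graph, by writing $1/Z$ as a Gaussian integral, and we use the same representation. Thus the obstruction in Theorem 2 is not a negative coefficient. Series-parallel graphs also occur in [20], as the graphs for which $Z^{-\beta}$ is completely monotone when $1/2<\beta<1$. We know of no implication between that result and ours.

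The idea of inflating a planar linkage so that its angles come out uniform comes from the branched polymer construction of Kenyon and Winkler [11].

## 3. Proofs of Theorems

We begin with the growing triangle, apart from any timers.

**Lemma 4** *Let $\{i,j,k\}=\{0,1,2\}$ and $A,B>0$. Suppose that side $i$ freezes on reaching length $A$, side $j$ freezes on reaching length $B$, and side $k$ never freezes. When sides $i$ and $j$ are both frozen, the angle between them is uniform on $(0,\pi)$.*

**Proof:** The radius $x_k$ is common to sides $i$ and $j$, and stops growing at the first freeze. Its final value is therefore
$$x_k=\min\Big(\frac{A\xi_k^2}{\xi_j^2+\xi_k^2},\ \frac{B\xi_k^2}{\xi_i^2+\xi_k^2}\Big).$$
The other radii end at $x_j=A-x_k$ and $x_i=B-x_k$. By the half-angle formula the final angle is $\gamma(x_k)$, where
$$\sin^2\frac{\gamma(u)}2=\Big(1-\frac uA\Big)\Big(1-\frac uB\Big).$$
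The function $\gamma$ is a decreasing bijection from $(0,\min(A,B))$ onto $(0,\pi)$.

Put $p^2=A/u-1$ and $q^2=B/u-1$. Then $x_k>u$ exactly when $|\xi_j|<p|\xi_k|$ and $|\xi_i|<q|\xi_k|$. This region is a pair of opposite rectangular cones, each of solid angle
$$4\arcsin\frac{pq}{\sqrt{(1+p^2)(1+q^2)}}=2\gamma(u).$$
The direction of $\xi$ is uniform, so $\Pr[\gamma(x_k)<\gamma(u)]=\gamma(u)/\pi$. □

For a two-terminal network $H$, a *split forest* is a spanning forest with two components, one containing each terminal. Let $Z_H$ and $Y_H$ be the total weights of the spanning trees and of the split forests, and put $C_H=Z_H/Y_H$.

Fix the coin outcomes and internal random numbers of a timer. What it does then depends only on the levels that it reaches, and not on the pace at which it is advanced. So we may speak of the level $X$ at which it would ring and the set $T$ of edges drawn by then. For $t<X$, let $F_t$ be the set of edges drawn if it is advanced to $t$ and stopped.

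**Lemma 5** *For every spanning tree $T_0$ of $H$, every split forest $F$, and every $t>0$,*
$$\Pr[X\in dt,\ T=T_0]=\frac{w(T_0)}{Y_H}e^{-C_Ht}\,dt, \tag{2}$$
$$\Pr[X>t,\ F_t=F]=\frac{w(F)}{Y_H}e^{-C_Ht}. \tag{3}$$

Equation (2) says that $X$ is exponential with rate $C_H$, and that $T$ is an independent random spanning tree of $H$.

**Proof:** We use induction. For a single edge $Y_H=1$ and $C_H=w_e$, and the claim is clear. Otherwise let subscripts 1 and 2 refer to the two parts of $H$, whose timers are independent.

For a parallel connection $Y_H=Y_1Y_2$ and $C_H=C_1+C_2$. A spanning tree of $H$ is a spanning tree of one part together with a split forest of the other. So (2) is the product of (2) for one part and (3) for the other. A split forest of $H$ is a pair of split forests, so (3) is the product of (3) for the two parts.

For a series connection,
$$Z_H=Z_1Z_2,\qquad Y_H=Y_1Y_2(C_1+C_2),\qquad \frac1{C_H}=\frac1{C_1}+\frac1{C_2}.$$
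Let $\phi_i=\sqrt{X_i}\,e^{\mathrm i\theta_i}$ with independent uniform angles $\theta_i$. These are independent circular complex Gaussians with $E|\phi_i|^2=1/C_i$.

If the timer is never stopped, then sides 1 and 2 freeze at $\sqrt{X_1}$ and $\sqrt{X_2}$. By Lemma 4, $X$ is distributed as $|\phi_1+\phi_2|^2$, which is exponential with rate $C_H$. Also $X$ is a function of $(\xi,X_1,X_2)$, so it is independent of the two trees. This proves (2).

Now advance to level $t$ and stop. By symmetry we need only consider a forest $F$ consisting of a spanning tree $T_1$ of the first part and a split forest $F_2$ of the second.

Imagine a run in which side 0 freezes at $\sqrt t$, side 1 freezes at $\sqrt{X_1}$, and side 2 never freezes. Let $S$ be its final value of $a_2^2$. The real run agrees with this one until timer 2 rings. Hence, apart from null events, the real run ends by stopping timer 2 exactly when $X_2>S$, and it then stops timer 2 at level $S$. The variable $S$ is independent of timer 2 and of the tree drawn by timer 1. By Lemma 4 it is distributed as $|\sqrt t+\phi_1|^2$. A Gaussian integral now gives
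$$\Pr[X>t,\ F_t=F]=\frac{w(T_1)}{Z_1}\,\frac{w(F_2)}{Y_2}\,E\,e^{-C_2S}=\frac{w(F)}{Z_1Y_2}\,\frac{C_1}{C_1+C_2}\,e^{-C_Ht}.$$
Since $Z_1=C_1Y_1$, this is (3). □

**Proof of Theorem 1:** No coin is flipped after it has shown heads, and all levels stay finite, so there are finitely many flips. By (2), the edges drawn in a block form a random spanning tree of that block. Under $\Upsilon_w$ the trees of the different blocks are independent, as they are in the algorithm. The number of flips was computed in the introduction. □

We turn to the converse. The first step is to magnify a $K_4$ minor, which turns a sampler into a process in continuous time. Label the vertices of $K_4$ by $1,2,3,4$.

**Lemma 6** *Suppose that a graph with a $K_4$ minor has an erasure-free sampler. Then there are random functions $\ell_e(t)$ and random times $\rho_e\in(0,\infty]$, indexed by the edges of $K_4$, and a finite random time $\zeta$, with the following properties. Write $F(t)=\{e:\rho_e\le t\}$ for finite $t$, and $T=\{e:\rho_e<\infty\}$.*

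*(a) The $\ell_e$ are continuous and nondecreasing, $\ell_e(0)=0$, and $\sum_e\ell_e(t)=\min(t,\zeta)$. The finite $\rho_e$ are distinct and at most $\zeta$.*

*(b) Each $\mathbf 1\{\rho_e\le t\}-\ell_e(t)$ is a martingale for the filtration generated by $(\ell(t),F(t))$.*

*(c) $T$ is a uniform spanning tree of $K_4$ and is independent of $\ell(\infty)$. The vector $\ell(\infty)$ is distributed as $(|\phi_i-\phi_j|^2)_{i<j}$, where $\phi_4=0$ and $(\phi_1,\phi_2,\phi_3)\in\mathbb C^3$ has density proportional to $\exp(-\sum_{i<j}|\phi_i-\phi_j|^2)$.*

**Proof:** Since $G$ is connected, its vertices can be partitioned into four connected parts that are pairwise adjacent. Let $W$ be a union of spanning trees of the parts. Choose one edge between each pair of parts, and identify these six edges with those of $K_4$. Give weight $1/2$ to the edges of $W$, weight $\varepsilon$ to the six edges, and weight $\varepsilon^2$ to all others.

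Run the sampler, letting a flip of one of the six coins last for time $\varepsilon$ and all other flips take no time. Let $\ell_e(t)$ be the time spent on $e$ by time $t$. Let $\rho_e$ be the time at which $e$ shows heads, or $\infty$ if it never does, and let $\zeta$ be the total time. The $\ell_e$ are 1-Lipschitz, so $(\ell,\rho,\zeta)$ takes values in a compact space, with locally uniform convergence for $\ell$. Take a weak limit along a sequence $\varepsilon\to0$.

Let $k_e$ be the number of tails of $e$. By (1), for $z\in(0,1]^E$ and any spanning tree $T'$ of $G$,
$$E\Big[\mathbf 1\{\text{output}=T'\}\prod_ez_e^{k_e}\Big]=\frac{w(T')}{Z(w')},\qquad w'_e=1-z_e(1-w_e).$$
Take $z_e=\exp(-\varepsilon s_e)$ on the six edges and $z_e=1$ elsewhere, and let $T'=W\cup T_0$ for a spanning tree $T_0$ of $K_4$. Only trees of this form contribute to $Z(w')$ at the leading order $\varepsilon^3$. By the Matrix Tree Theorem, the right side therefore tends to
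$$\frac1{Z_{K_4}(1+s)}=\frac1{\pi^3}\int_{\mathbb C^3}\exp\Big(-\sum_{i<j}(1+s_{ij})|\phi_i-\phi_j|^2\Big)\,d\phi .$$
At $s=0$ the sixteen choices of $T_0$ account for total probability 1. Thus $\zeta$ is tight, so $T$ and $\ell(\infty)=\ell(\zeta)$ pass to the limit, and (c) follows.

Before the limit, the processes in (b) are martingales at multiples of $\varepsilon$, and they are bounded on bounded intervals. The martingale identity passes to the limit at times that are not atoms of any $\rho_e$, and extends to all times by right-continuity.

Finally, the probability that one of the six coins shows heads within time $\delta$ after the start, or after another of them does, is at most $7(\delta+\varepsilon)$. So in the limit the finite $\rho_e$ are positive and distinct. The rest of (a) is preserved by weak limits. □

**Proof of Theorem 2:** Suppose that the process of Lemma 6 exists. Say that $e$ *arrives* at time $\rho_e$. Integrating a predictable indicator against the martingale in (b) gives, for any edge set $F$ and Borel set $A$,
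$$\Pr[\rho_e<\infty,\ F(\rho_e-)=F,\ \ell(\rho_e)\in A]=E\int\mathbf 1\{F(t)=F,\ \ell(t)\in A\}\,d\ell_e(t). \tag{4}$$
If $e\in F$, or if $e$ closes a cycle with $F$, then the left side is zero. So $\ell_e$ is constant from the time that $F(t)$ connects the ends of $e$.

Put $d_{ij}=\sqrt{\ell_{ij}}$. Let $\mathcal P$ be the closed set of vectors $\ell$ for which the $d_{ij}$ are the distances between four points of the plane. We need two facts.

*(i) Almost surely $\ell(t)\in\mathcal P$ for all $t$.* We show, by downward induction on $|F|$, that there is almost surely no time with $F(t)=F$ and $\ell(t)\notin\mathcal P$. If $|F|=3$, then $\ell(t)=\ell(\infty)\in\mathcal P$. If $|F|\le2$, the induction hypothesis makes the left side of (4) vanish for $A=\mathcal P^c$ and every $e$. Summing over $e$, the bad times before $\zeta$ have measure zero. But a bad time precedes $\zeta$, since an edge has yet to arrive, and all slightly later times are bad too. So there are none.

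*(ii) Almost surely $F(t)$ never contains two edges of a triangle whose vertices are collinear at time $t$.* All three sides of such a triangle would stay constant from then on. By (c), the final configuration almost surely has no three collinear points.

Now we look at nearly collinear configurations. Let
$$A_\eta=\{\ell\in\mathcal P:\ d_{12},d_{23},d_{34}\in[1,2],\ \ d_{12}+d_{23}+d_{34}-d_{14}\le\eta\}.$$
On $A_\eta$ all distances are at most 6, and the triangle inequality gives
$$0\le d_{ij}+d_{jk}-d_{ik}\le\eta\qquad(i<j<k). \tag{5}$$
Let $T^*$ be the zigzag path $\{13,14,24\}$, and put $p(\eta)=\Pr[T=T^*,\ \ell(\infty)\in A_\eta]$.

A configuration lies in $A_\eta$ if $|\phi_1-\phi_4|$ is near $4.5$, and $\phi_2,\phi_3$ lie near the trisection points of the segment $\phi_1\phi_4$ and within a small multiple of $\sqrt\eta$ of that segment. So (c) gives $p(\eta)\ge c\eta$ for some $c>0$ and all small $\eta$. We will show that $p(\eta)=o(\eta)$.

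Nothing moves after the third arrival, so by (4)
$$p(\eta)=\sum_{e\in T^*}E\int\mathbf 1\{F(t)=T^*-e,\ \ell(t)\in A_\eta\}\,d\ell_e(t).$$
Fix $e$, take two times at which the indicator is 1, and let $\Delta_{ij}\ge0$ be the increase in $d_{ij}$ between them. By (5), $|\Delta_{ij}+\Delta_{jk}-\Delta_{ik}|\le\eta$ for $i<j<k$.

- If $e=24$, then $\Delta_{14}=0$, so $\Delta_{12}+\Delta_{24}\le\eta$.
- If $e=13$, then $\Delta_{14}=0$, so $\Delta_{13}+\Delta_{34}\le\eta$.
- If $e=14$, then $\Delta_{13}=\Delta_{24}=0$, so $\Delta_{12}+\Delta_{23}\le\eta$ and $\Delta_{14}\le\Delta_{12}+\eta\le2\eta$.

In each case $\ell_e$ increases by at most $24\eta$. Hence $p(\eta)\le24\eta\sum_e\Pr[D_e(\eta)]$, where $D_e(\eta)$ is the event that the indicator is ever 1.

These events decrease as $\eta\downarrow0$. By compactness, on their intersection the first two arrivals are the edges of $T^*-e$, and $\ell(t)\in A_0$ at some time $t$ between the second and third arrivals, inclusive. At that time the four points lie on a line in the order $1,2,3,4$. It remains to show that this has probability zero. For $e=13$ and $e=24$, it follows from (ii).

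Let $e=14$, and let $\sigma\le t$ be the time of the second arrival. At time $t$,
$$d_{12}+d_{23}=d_{13},\qquad d_{23}+d_{34}=d_{24}.$$
At time $\sigma$ the right sides were the same and the terms on the left were no larger. By (i) and the triangle inequality, the terms on the left were also the same. Since $d_{23}\ge1$, the four points were already on a line in order, so $\ell(\sigma)\in A_0$.

By the symmetry $i\mapsto5-i$, we may assume that 13 arrives first and 24 second. By (4), the probability that this happens with $\ell(\sigma)\in A_0$ is
$$E\int\mathbf 1\{F(t)=\{13\},\ \ell(t)\in A_0\}\,d\ell_{24}(t). \tag{6}$$
The function $d_{12}+d_{24}-d_{14}$ is nonnegative, and it vanishes when $\ell(t)\in A_0$. So its derivative is zero at almost every such time. At these times $\dot d_{24}\le\dot d_{14}$ and $d_{24}\le d_{14}$, whence $\dot\ell_{24}\le\dot\ell_{14}$.

Thus (6) is at most the same expression with $d\ell_{14}$ in place of $d\ell_{24}$. By (4), that expression is the probability that 14 arrives after 13 while the points are collinear, which is zero by (ii). Hence $p(\eta)=o(\eta)$, a contradiction. There is no erasure-free sampler.

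Next fix $w$, and suppose that the expected erasures of a sequence of samplers tend to zero. A sampler is specified by giving, for each finite history of flips, a distribution over its finitely many possible next actions. Pass to a subsequence along which all these distributions converge.

The limiting procedure gives probability zero to each history that forces an erasure. This is true at $w$, and hence at every $w'$, since the same histories are possible for all weights. It therefore never sees more than $n-1$ heads, and so halts almost surely. By Fatou's lemma it returns each tree $T$ with probability at most $\Upsilon_{w'}(T)$, and hence with exactly that probability. It is an erasure-free sampler, which is impossible. This gives $c(G,w)>0$.

Finally, let $G$ consist of $(n-1)/3$ copies of $K_4$ sharing one vertex, with all weights $1/2$. A sampler for $G$ yields a sampler for any one copy, by simulating the other coins. Erasures add over the copies, so their expected number is at least $c(K_4,1/2)\,(n-1)/3$. □

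For Theorem 3 we may assume $n\ge4$. To *expose* an edge $e$ for time $x$ is to flip its coin at the points of a rate-1 Poisson process on $[0,x]$. Given a positive vector $\ell$, a *batch* $N$ is obtained by exposing each $e$ for time $\ell_e$. It contains an independent Poisson($w_e\ell_e$) number $N_e$ of copies of each edge $e$. Give every copy of $e$ the known conductance $1/\ell_e$.

A batch defines a stochastic matrix $Q_N$ on the spanning trees of $G$. From a tree $S$, add one copy of each edge of $S$ to $N$, and take a random spanning tree of the resulting weighted multigraph. The entries of $Q_N$ can be computed without knowing $w$.

The average of $Q_N$ over $N$ preserves $\Upsilon_w$. To see this, let $S$ have distribution $\Upsilon_w$ and put $U=N+\mathbf 1_S$. Then
$$\Pr[S,U]\ \propto\ w(S)\prod_e\frac{(w_e\ell_e)^{N_e}}{N_e!}=\prod_{e\in S}\frac{U_e}{\ell_e}\cdot\prod_e\frac{(w_e\ell_e)^{U_e}}{U_e!}.$$
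So the step resamples $S$ from its conditional distribution given $U$.

Call $N$ *good* if, for every edge $e$ of $G$, the effective resistance in $N$ between the ends of $e$ is at most $\ell_e/8$. For a stochastic matrix $M$ put $\beta(M)=\sum_T\min_SM(S,T)$.

**Lemma 7** *If $2^t\ge4n$ and the batches $N_1,\dots,N_{2t}$ are good, then $\beta(Q_{N_1}\cdots Q_{N_{2t}})\ge1/2$.*

**Proof:** We use two standard facts about random spanning trees of weighted multigraphs [8; 12, Ch. 4].

- Suppose that the multigraph contains a good batch. By Kirchhoff's formula and Rayleigh monotonicity, each copy lies in the tree with probability at most $1/8$. This remains true given that the tree contains a specified forest of other copies.
- If an edge is neither a loop nor a bridge, then the trees conditioned to contain it and to avoid it can be coupled so that they differ by one swap of edges.

Regard all copies as distinct. Those in $N_i$ are *born* at time $i$, and the initial tree $S_0$ consists of copies born at time 0, one such copy being available for each edge of $G$. Let $S_i$ be a random spanning tree of $N_i\cup S_{i-1}$.

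Fix a spanning tree $T$ made of copies born after time $t$. Let $B_i$ be its copies born by time $i$, and put
$$f_i(S)=\Pr[S_{2t}=T\mid S_i=S]$$
for trees $S$ made of copies born by time $i$. This is positive exactly when $S\supseteq B_i$. Let $L_i$ be the largest change in $\ln f_i$ under one swap between trees containing $B_i$. Only one tree contains $B_{2t}$, so $L_{2t}=0$.

Let $H\supseteq B_{i-1}$ be a set of copies born before time $i$, and let $S'$ be a random spanning tree of $N_i\cup H$. Put
$$u(H)=\Pr[B_i\subseteq S'],\qquad v(H)=E[f_i(S')\mid B_i\subseteq S'],$$
so that $f_{i-1}(S)=u(S)v(S)$.

Add one more old copy $x$ to $H$. In the enlarged multigraph, let $p_0$ be the probability that $x\in S'$, and let $p$ be the same probability given $B_i\subseteq S'$. Both are at most $1/8$. Conditioning on $x\notin S'$ restores the old distribution, so
$$\frac{u(H+x)}{u(H)}=\frac{1-p_0}{1-p}.$$
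By the one-swap coupling, applied with $B_i$ contracted,
$$1-p+pe^{-L_i}\ \le\ \frac{v(H+x)}{v(H)}\ \le\ 1-p+pe^{L_i}.$$
Thus $\ln u$ changes by at most $\ln(8/7)$, and not at all if $B_i$ is empty. Also $\ln v$ changes by at most $(e^{L_i}-1)/8$.

Two trees that differ by a swap are each obtained by adding one copy to their intersection. Hence, as long as $L_i\le1$,
$$L_{i-1}\le\tfrac12L_i+2\ln\tfrac87\cdot\mathbf 1\{B_i\ne\emptyset\}.$$
It follows that $L_i\le1$ for all $i$. Since $B_i$ is empty for $i\le t$, we get $L_0\le2^{-t}$. Any two initial trees are joined by fewer than $n$ swaps, so for any fixed $S_0$,
$$\min_Sf_0(S)\ge e^{-1/4}f_0(S_0).$$

Each copy in $S_t$ survives each later step with probability at most $1/8$. So $S_{2t}$ consists of copies born after time $t$ with probability at least $1-n8^{-t}$. Summing over all such $T$ gives $\beta\ge e^{-1/4}(1-n8^{-t})\ge1/2$. □

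**Proof of Theorem 3:** We first find exposures that make batches good and small. Put $\kappa=64\ln n$. We use two published results.

- *Sparsification.* If $\ell_e\ge\kappa R_e$ for all $e$, then with probability at least $1-2ne^{-\kappa/8}=1-2n^{-7}$, the Laplacian of a batch lies between $1/2$ and $2$ times that of $w$. This is the argument of Spielman and Srivastava [21], using the matrix Chernoff bound [23, Thm. 1.1] and approximating Poisson counts by binomials. Such a batch has all effective resistances within a factor of 2 of the true ones, and so is good.
- *Mixing.* For any connected multigraph on $n$ vertices, any positive weights, and any initial tree, the down-up walk is within total variation distance $1/8$ of the random spanning tree after $O(n\log n)$ steps. The constant is absolute [2, Thm. 1].

To *extend* a forest, expose at equal speeds all edges joining different components, and add the first that shows heads. A *trial* extends the empty forest to a tree, and then runs the down-up walk for the number of steps above, each step being a deletion followed by an extension. A trial uses $O(n\log n)$ heads. Let $x_e$ be the total time for which it exposes $e$.

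We claim that $\Pr[x_e\ge R_e/8]\ge1/4$. Imagine an extra edge parallel to $e$ that shows heads at rate $1/R_e$. It lies in the random spanning tree of the enlarged graph with probability $1/2$. So a trial on that graph draws it with probability at least $3/8$. Until it is drawn, it is exposed exactly when $e$ is, and the trial proceeds as it would on $G$. Hence $E[1-\exp(-x_e/R_e)]\ge3/8$, and the claim follows.

Run $\lceil256\kappa\rceil$ independent trials, and let $y_e>0$ be the total exposure of $e$. By a Chernoff bound, $y_e\ge4\kappa R_e$ for all $e$, except with probability at most $n^{-7}$. Each extension adds an independent mean-1 exponential variable to $\sum_ew_ey_e$. So this sum has mean and $L^2$ norm $O(n\log^2n)$.

Next draw one batch with exposures $y$. Let $\hat R_e\in(0,\infty]$ be its effective resistances, and set $\ell_e=\min(y_e,2\kappa\hat R_e)$. Except with probability at most $3n^{-7}$,
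$$\kappa R_e\le\ell_e\le4\kappa R_e\quad\text{for all }e.$$
In that case $\sum_ew_e\ell_e\le4\kappa(n-1)$, since $\sum_ew_eR_e=n-1$. On the exceptional event we use $\ell\le y$ and the Cauchy–Schwarz inequality. Altogether $E\sum_ew_e\ell_e=O(n\log n)$.

A *round* chooses $\ell$ in this way, draws $2t$ fresh batches with $t=\lceil\log_24n\rceil$, and computes $M=Q_{N_1}\cdots Q_{N_{2t}}$. It uses $O(n\log^2n)$ heads on average. Whatever $\ell$ was chosen, the conditional expectation of $M$ preserves $\Upsilon_w$. All the batches are good with probability at least $1/2$, so $E\beta(M)\ge1/4$ by Lemma 7.

The round ends by drawing a random map $\Phi$ on spanning trees. Put $m(T)=\min_SM(S,T)$ and $\beta=\beta(M)$. With probability $\beta$, let $\Phi$ be constant, with its value drawn from $m/\beta$. Otherwise draw each $\Phi(S)$ from $(M(S,\cdot)-m)/(1-\beta)$. Given $M$, each $\Phi(S)$ has distribution $M(S,\cdot)$, so $\Phi$ preserves $\Upsilon_w$.

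Run independent rounds, obtaining $\Phi_1,\Phi_2,\dots$, until some $\Phi_J$ is constant. Return the value of $\Phi_1\circ\cdots\circ\Phi_J$. This is coupling from the past [17], so the output has distribution exactly $\Upsilon_w$. Every bridge has shown heads during the first trial. Finally $EJ\le4$, so by Wald's identity the expected number of heads is $O(n\log^2n)$. □

## Note

We do not know whether $O(n)$ erasures suffice on every graph, or whether the bound of Theorem 3 can be achieved with polynomial computation. Nor do we know whether the count of exactly $2\tau$ transitions, obtained here for cycles with holding, can be achieved for an arbitrary unknown Markov chain.

## References

[1] David J. Aldous. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM Journal on Discrete Mathematics*, 3(4):450–465, 1990.

[2] Nima Anari, Kuikui Liu, Shayan Oveis Gharan, Cynthia Vinzant, and Thuy-Duong Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In *Symposium on Theory of Computing*, 2021. arXiv:2004.07220.

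[3] Nima Anari, Yang P. Liu, and Thuy-Duong Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. In *Foundations of Computer Science*, 2022.

[4] Andrei Broder. Generating random spanning trees. In *Foundations of Computer Science*, pages 442–447, 1989.

[5] Michał Dereziński. Fast determinantal point processes via distortion-free intermediate sampling. In *Conference on Learning Theory*, 2019.

[6] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 10:303–318, 1965.

[7] Shaddin Dughmi, Jason Hartline, Robert Kleinberg, and Rad Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *Symposium on Theory of Computing*, 2017.

[8] Tomás Feder and Milena Mihail. Balanced matroids. In *Symposium on Theory of Computing*, pages 26–38, 1992.

[9] Andreas Göbel, Jingcheng Liu, Pasin Manurangsi, and Marcus Pappik. Perfect sampling from rapidly mixing Markov chains, 2024. arXiv:2410.00882.

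[10] M. S. Keane and George L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2):213–219, 1994.

[11] Richard Kenyon and Peter Winkler. Branched polymers. *American Mathematical Monthly*, 116(7):612–628, 2009.

[12] Russell Lyons and Yuval Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[13] Giulio Morina, Krzysztof Łatuszyński, Piotr Nayar, and Alex Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains, 2019. arXiv:1912.09229.

[14] D. J. Murdoch and P. J. Green. Exact sampling from a continuous state space. *Scandinavian Journal of Statistics*, 25(3):483–502, 1998.

[15] Rad Niazadeh, Renato Paes Leme, and Jon Schneider. Combinatorial Bernoulli factories, 2020. arXiv:2011.03865.

[16] Renato Paes Leme and Rad Niazadeh. Combinatorial Bernoulli factories with polynomially many coins, 2026. arXiv:2611.17223.

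[17] James G. Propp and David B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[18] James G. Propp and David B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27:170–217, 1998.

[19] Aaron Schild. An almost-linear time algorithm for uniform random spanning tree generation. In *Symposium on Theory of Computing*, 2018.

[20] Alexander D. Scott and Alan D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Mathematica*, 213:323–392, 2014.

[21] Daniel A. Spielman and Nikhil Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6):1913–1926, 2011.

[22] Gábor Szegő. Über gewisse Potenzreihen mit lauter positiven Koeffizienten. *Mathematische Zeitschrift*, 37:674–688, 1933.

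[23] Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[24] David B. Wilson. Generating random spanning trees more quickly than the cover time. In *Symposium on Theory of Computing*, pages 296–303, 1996.
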